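# ON THE CONVERGENCE OF THE ITERATES OF HOMOGENEOUS INTERIOR-POINT ALGORITHMS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We determine, for both homogeneous algorithms of Potra and Sheng, whether the sequence of iterates must converge. The short-step iterates converge on every semidefinite program with linearly independent constraint matrices; feasibility, strict complementarity and uniqueness are not required. Their distance to the limit is $O(\mu^{1/2^{n+5}})$, where $n$ is the matrix order, $\mu$ is the complementarity measure, and the constant depends on the data. The exponent cannot be raised above $1/2^{n-2}$. The predictor-corrector iterates can fail to converge, for every admissible choice of parameters, even when a strictly complementary solution exists.

The positive result rests on a structure theorem for the central path. For a strictly feasible primal-dual pair of order $n\ge2$ with $m$ independent constraints, the path is analytic at $\mu=0$ in $\mu^{1/r}$ for an integer $r\le 2^{n-2}$, and this bound is attained. The worst-case exponent for the convergence of that path to its limit is therefore exactly $1/2^{n-2}$. The previous bound was $1/2^{O(m+n^2)}$.

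*Keywords:* Semidefinite programming; homogeneous algorithm; convergence of iterates; central path; analyticity

## 1 INTRODUCTION

We study the semidefinite programming (SDP) problem and its dual,

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{1.1}$$

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{1.2}$$

where $C,A_1,\dots,A_m$ are real symmetric matrices of order $n$ and the $A_i$ are linearly independent. A *solution* is a feasible triple $(X,y,S)$ with $X\bullet S=0$. It is *strictly complementary* if $X+S\succ0$.

Potra and Sheng [17] embedded (1.1)–(1.2) in a homogeneous system with two additional variables $\tau,\kappa$, and gave a short-step and a predictor-corrector algorithm for it. When a solution exists, the points $(X^k,y^k,S^k)/\tau_k$ are bounded and their accumulation points are solutions. This leaves open whether the algorithms approach a single solution, and how fast.

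For linear programming, Gonzaga and Tapia [8] proved that the iterates of the Mizuno–Todd–Ye predictor-corrector method converge. Bonnans and Gonzaga [3] and Bonnans and Potra [4] obtained results of this kind for linear complementarity problems. For SDP, Luo, Sturm and Zhang [14] treated strictly complementary problems, using neighborhoods whose radius tends to zero. We know of no convergence theorem for a fixed neighborhood that covers all SDPs. The difficulty is that the accumulation points of such a neighborhood can fill a relatively open part of the solution set.

More is known about the central path of a strictly feasible pair. It converges, although not always to the analytic center [10], and under strict complementarity it is analytic at $\mu=0$ [9]. Sturm's error bound [20] controls its distance to the solution *set*, but not its distance to the limit. De Klerk [6, p. 59] asked for a bound on the rate of convergence. Basu and Mohammad-Nezhad [1] obtained the rate $O(\mu^{1/\gamma})$ with $\gamma=2^{O(m+n^2)}$. They also showed [2] that the path is analytic in $\mu^{1/r}$ for some $r\le2^{O(m^2+n^2m+n^4)}$. Such reparametrizations are used in [15] to design superlinearly convergent methods.

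We prove three results.

1. The iterates of the homogeneous short-step algorithm converge for every problem (1.1)–(1.2), at the rate $O(\mu_k^{1/2^{n+5}})$. For $n\ge2$ the exponent is optimal up to a factor $2^7$. If a solution exists, the limit yields a maximally complementary one (Theorem 4.4).
2. For every admissible choice of parameters, there is a problem with three constraints and a strictly complementary solution on which the iterates of the homogeneous predictor-corrector algorithm do not converge (Theorem 5.1).
3. The central path of a strictly feasible pair of order $n\ge2$ is analytic in $\mu^{1/r}$ with $r\le2^{n-2}$. It converges at the rate $O(\mu^{1/2^{n-2}})$. Both bounds are exact (Corollary 3.5).

The constants in the rates depend on the data, and the algorithms are run without their stopping tests.

Rescaling a path and then applying the implicit function theorem is an established technique when the scaling exponents are known in advance; see [18] and, for a class of degenerate problems, [5]. We show that a suitable scaling always exists, and that its exponents form the unique solution of a small integer linear system.

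We write $G\bullet H=\operatorname{Tr}(G^TH)$ and $\operatorname{sym}G=(G+G^T)/2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

## 2 THE MODEL AND THE ALGORITHMS

Let $\mathcal E$ be the space of symmetric matrices of order $\nu\ge2$ with a fixed block-diagonal pattern. Call a subspace $\mathcal V\subset\mathcal E\times\mathcal E$ *skew* if $\dim\mathcal V=\dim\mathcal E$ and $U\bullet V=0$ for all $(U,V)\in\mathcal V$. Its *coupling number* is

$$c=\dim\mathcal V-\dim\big(\mathcal V\cap(\mathcal E\times0)\big)-\dim\big(\mathcal V\cap(0\times\mathcal E)\big).$$

For $z=(X,S)\in\mathcal E\times\mathcal E$ put $\mu=\mu(z)=X\bullet S/\nu$, and define

$$\mathcal N(\sigma)=\{(X,S):X,S\succ0,\ \|X^{1/2}SX^{1/2}-\mu I\|\le\sigma\mu\}.$$

The points of $\mathcal N(0)$ are called *central*. Throughout, $\mathcal M$ is an affine space that is parallel to a skew space $\mathcal V$ and contains a central point. We need two examples.

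**The feasible model.** If (1.1) and (1.2) are strictly feasible, let $\mathcal M$ consist of the pairs $(X,S)$ that satisfy their linear equations. It contains central points [13], and $\nu=n$, $c=0$.

**The homogeneous model.** Let $\nu=n+1$. Let $\mathcal H$ consist of the pairs $(\operatorname{diag}(X,\tau),\operatorname{diag}(S,\kappa))$ such that, for some $y$,

$$A_i\bullet X=\tau b_i\ \ (i=1,\dots,m),\qquad \sum_iy_iA_i+S=\tau C,\qquad \kappa=b^Ty-C\bullet X.\tag{2.1}$$

This space is skew, of dimension $N+1$, where $N=n(n+1)/2$. Define

$$\mathcal M=\{\mu(I,I)+(P,Q):\ \mu\in\mathbb R,\ (P,Q)\in\mathcal H,\ \operatorname{Tr}(P+Q)=\nu(1-\mu)\}.$$

This is the self-dual embedding of [21, 7]. It contains $(I,I)$, and the parameter $\mu$ of a point $z\in\mathcal M$ equals $\mu(z)$. Its directions are $\delta(I,I)+(P,Q)$ with $(P,Q)\in\mathcal H$ and $\operatorname{Tr}(P+Q)=-\nu\delta$. They form a skew space $\mathcal V$.

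The space $\mathcal V$ contains $(\operatorname{diag}(U,0),0)$ whenever $U$ is orthogonal to $I$, $C$ and all $A_i$. It also contains the traceless pairs $(0,\operatorname{diag}(-\sum w_iA_i,b^Tw))$. Hence

$$c\le(N+1)-(N-m-2)-(m-1)=4.\tag{2.2}$$

By Corollary 4.2 and Lemma 4.3 of [17], the iterates of both homogeneous algorithms lie in $\mathcal M$. Their search direction at $(X,S)\in\mathcal M$, given by (3.1) of [17], is therefore the solution of

$$V+\operatorname{sym}(X^{-1}US)=\xi\mu X^{-1}-S,\qquad (U,V)\in\mathcal V.\tag{2.3}$$

Both algorithms start at $(I,I)$.

**Short-step algorithm** ([17, Algorithm 6.1]). Repeatedly take the full step (2.3) with $\xi=1-0.3/\sqrt\nu$.

**Predictor-corrector algorithm** ([17, Algorithm 5.1]). Fix positive $\alpha,\beta$ with $\beta^2/(2(1-\beta)^2)\le\alpha<\beta<1/2$. In each iteration, follow the direction (2.3) with $\xi=0$ for as long as the segment stays in $\mathcal N(\beta)$, up to step length one. Then take the full step with $\xi=1$.

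The equation in (2.3), the sets $\mathcal N(\sigma)$ and skewness are preserved by the *scalings*

$$(X,S)\mapsto(RXR^T,\lambda R^{-T}SR^{-1}),$$

where $R$ is invertible and block diagonal and $\lambda>0$. The next lemma collects standard facts (compare [13]).

**LEMMA 2.1.**

*(i) If $X,S\succ0$, the map $(U,V)\mapsto V+\operatorname{sym}(X^{-1}US)$ is a bijection from any skew space onto $\mathcal E$.*

*(ii) For each $\mu>0$, $\mathcal M$ has exactly one central point $z(\mu)=(X(\mu),S(\mu))$ with parameter $\mu$. It depends continuously on $\mu$.*

*(iii) If $(X,S)\in\mathcal M$, $X,S\succeq0$ and $X\bullet S\le\nu\mu$, then $X\preceq2\nu X(\mu)$ and $S\preceq2\nu S(\mu)$.*

*Proof.* The inner product of $U$ with the image of $(U,V)$ is $\|X^{-1/2}US^{1/2}\|^2$. So the map is injective, and (i) follows.

Any two points of $\mathcal M$ satisfy

$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'.\tag{2.4}$$

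At a central point, the derivative of $S-\mu X^{-1}$ with respect to $(X,S)$ is the map in (i). The set of parameters $\mu$ that have a central point is thus open. It is closed in $(0,\infty)$, because (2.4) bounds the central points when $\mu$ is bounded. For two central points with the same $\mu$, (2.4) reads $\operatorname{Tr}(XX'^{-1})+\operatorname{Tr}(X'X^{-1})=2\nu$, which forces $X=X'$. This proves (ii).

In (iii), (2.4) gives $\operatorname{Tr}(XX(\mu)^{-1})+\operatorname{Tr}(SS(\mu)^{-1})\le2\nu$. □

## 3 EXPONENTS OF THE CENTRAL PATH

We first show that the central path has a diagonal scaling in a basis that does not depend on $\mu$.

**LEMMA 3.1.** *After a fixed block-diagonal orthogonal change of basis, there is $\Lambda=\operatorname{diag}(a_1,\dots,a_\nu)$, with rational $a_i\in[0,1]$, such that*

$$\mu^{-\Lambda/2}X(\mu)\mu^{-\Lambda/2}\to\hat X_0\succ0\qquad(\mu\to0).$$

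*Proof.* For $v\ne0$ the function $v^TX(\mu)v$ is positive and semialgebraic. It is therefore asymptotic to a positive multiple of a rational power of $\mu$. The sets

$$F_a=\{v:v^TX(\mu)v=O(\mu^a)\},\qquad F_a^+=\{v:v^TX(\mu)v=o(\mu^a)\}$$

are nested subspaces, and they split along the diagonal blocks. Thus $\mathbb R^\nu$ is the orthogonal sum of the nonzero spaces $F_a\cap(F_a^+)^\perp$. Let $\Lambda$ act on each of them as multiplication by $a$, and choose the basis so that $\Lambda$ is diagonal.

The matrix $\mu^{-\Lambda/2}X(\mu)\mu^{-\Lambda/2}$ is positive definite and semialgebraic in $\mu$, and its diagonal is bounded. So it has a limit $\hat X_0\succeq0$. Lemma 2.1(iii) gives $X(\mu/2)\preceq2\nu X(\mu)$, and in the limit

$$2^{-\Lambda/2}\hat X_0\,2^{-\Lambda/2}\preceq2\nu\hat X_0 .$$

Hence $\ker\hat X_0$ is invariant under $2^{-\Lambda/2}$. If it were nonzero, it would contain an eigenvector $v$ of $\Lambda$, with eigenvalue $a$, say. Then $v^TX(\mu)v=o(\mu^a)$, although $v\perp F_a^+$. Therefore $\hat X_0\succ0$.

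Finally, $X(\mu)$ and $\mu X(\mu)^{-1}$ are bounded as $\mu\to0$, so $0\le a_i\le1$. □

We call the $a_i$ the *exponents* of $\mathcal M$. Let $r$ be their least common denominator. Let $\alpha_1,\dots,\alpha_p$ be the distinct exponents in the open interval $(0,1)$. Put

$$T_\mu(X,S)=\big(\mu^{-\Lambda/2}X\mu^{-\Lambda/2},\ \mu^{-1}\mu^{\Lambda/2}S\mu^{\Lambda/2}\big),\qquad t=\mu^{1/(2r)}.$$

Give the coordinate $X_{ij}$ the *weight* $(a_i+a_j)/2$, and the coordinate $S_{ij}$ the weight $1-(a_i+a_j)/2$. The scaling $T_\mu$ multiplies a coordinate of weight $w$ by $\mu^{-w}$.

By Lemma 3.1, $T_\mu z(\mu)\to\hat z_0=(\hat X_0,\hat X_0^{-1})$. It follows that $z(\mu)$ tends to a point $z^*=(X^*,S^*)\in\mathcal M$ supported on the coordinates of weight zero. In particular $T_\mu z^*=z^*$. The ranks of $X^*$ and $S^*$ are the numbers of exponents equal to $0$ and to $1$, respectively.

For nonzero $v\in\mathcal E\times\mathcal E$, let $w(v)$ be the largest weight in the support of $v$. Let $\operatorname{in}(v)$ be the part of $v$ that has this weight.

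**LEMMA 3.2.** *There is a basis $v_1,\dots,v_d$ of $\mathcal V$ such that the $\operatorname{in}(v_l)$ are linearly independent and all but $c$ of the $v_l$ lie in $\mathcal E\times0$ or in $0\times\mathcal E$. Let $G(t)$ be the linear map with columns $\mu^{w(v_l)}T_\mu v_l$. Then:*

*(i) $G(t)$ is polynomial in $t$. For every $t\ge0$ it is injective and has skew range. For $t>0$, $T_\mu\mathcal M=z^*+\operatorname{range}G(t)$.*

*(ii) There is an analytic map $G\mapsto Z(G)$, defined for all linear maps $G$ near $G(0)$, such that $Z(G(0))=\hat z_0$ and $Z(G)$ is a central point with parameter one in $z^*+\operatorname{range}G$.*

*Proof.* Suppose that some vectors of a subspace have independent initial parts and do not span the subspace. Take $v$ in the subspace outside their span. If $\operatorname{in}(v)$ is a combination of their initial parts, only those of weight $w(v)$ occur in it. Subtracting the same combination of the vectors lowers $w(v)$. After finitely many such steps, $v$ can be added to the family.

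Use this procedure to build bases of $\mathcal V\cap(\mathcal E\times0)$ and $\mathcal V\cap(0\times\mathcal E)$, and then to extend their union to a basis of $\mathcal V$.

All weights are multiples of $1/(2r)$, so $G(t)$ is polynomial. The columns of $G(0)$ are the $\operatorname{in}(v_l)$. For $t>0$ the range is $T_\mu\mathcal V$, which is skew, and skewness passes to $t=0$ by continuity. This proves (i).

Since $G(0)$ is injective, passing to the limit gives $\hat z_0=z^*+G(0)\zeta_0$ for some $\zeta_0$. Consider the equation $S-X^{-1}=0$ for $(X,S)=z^*+G\zeta$. By Lemma 2.1(i), its derivative in $\zeta$ at $(G(0),\zeta_0)$ is invertible. The analytic implicit function theorem gives (ii). □

**THEOREM 3.3.**

*(i) For small $\mu$, $z(\mu)$ is a convergent power series in $\mu^{1/r}$. No smaller positive integer has this property.*

*(ii) $r\le2^{p+c}$.*

*(iii) If $c=0$ and $p\ge1$, then both $0$ and $1$ are exponents.*

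*Proof.* (i) Write $Z(G(t))=(\hat X(t),\hat S(t))$ for small real $t$, and set

$$z[t]=\big(t^{r\Lambda}\hat X(t)\,t^{r\Lambda},\ t^{r(I-\Lambda)}\hat S(t)\,t^{r(I-\Lambda)}\big).$$

The powers of $t$ are nonnegative integers, so $z[t]$ is analytic. For $t>0$ it lies in $\mathcal M$, and the product of its components is $t^{2r}I$. By analytic continuation, both statements also hold for $t<0$. The components are positive definite whenever $t\ne0$.

Uniqueness of central points now gives $z[t]=z(t^{2r})=z[-t]$. Hence $z[t]$ is a power series in $t^2=\mu^{1/r}$. Minimality holds because $X_{ii}(\mu)$ has exact order $\mu^{a_i}$.

(ii) Regard $\alpha_1,\dots,\alpha_p$ as unknowns, keeping the exponents $0$ and $1$ fixed. Impose the linear conditions that, for each $l$, all coordinates in the support of $\operatorname{in}(v_l)$ have equal weight. These can be written as equations

$$a_i+a_j-a_{i'}-a_{j'}=0,\tag{3.1}$$

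together with at most $c$ equations

$$a_i+a_j+a_{i'}+a_{j'}=2.\tag{3.2}$$

Indeed, (3.2) is needed only when $\operatorname{in}(v_l)$ involves both $X$ and $S$, and then only once for that $l$.

We claim that the actual exponents are the only solution. Otherwise there are other solutions arbitrarily close to them. Let $\Lambda'$ be one, with corresponding weights $w'$ and scalings $T'_\mu$. If $\Lambda'$ is close enough to $\Lambda$, every strict inequality between weights persists. Each $v_l$ then has the same initial part for $w'$ as for $w$.

So the map $G'_\mu$ with columns $\mu^{w'(v_l)}T'_\mu v_l$ tends to $G(0)$ as $\mu\to0$. Also $T'_\mu z^*=z^*$. Therefore $(T'_\mu)^{-1}Z(G'_\mu)$ is a central point of $\mathcal M$ with parameter $\mu$, and it must equal $z(\mu)$. Since $Z(G'_\mu)\to\hat z_0$, the entry $X_{ii}(\mu)$ has exact order $\mu^{a_i'}$. Thus $\Lambda'=\Lambda$, which proves the claim.

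If $p=0$, then $r=1$. Otherwise select $p$ independent equations, and let $B$ be their coefficient matrix. The right-hand sides are integers, so $r$ divides $\det B$ by Cramer's rule.

Call a row *elementary* if its only nonzero entries are at most one $+1$ and at most one $-1$. A square matrix with elementary rows is a submatrix of the incidence matrix of a directed graph, so its determinant is $0$ or $\pm1$. A row from (3.1) is a sum of two elementary rows, and a row from (3.2) is a sum of four. Multilinearity gives $|\det B|\le2^{p+c}$. (This last estimate is a case of Schinzel's inequality [19].)

(iii) When $c=0$, only equations (3.1) occur. If $1$ were not an exponent, multiplying all $a_i$ by a common factor would give a second solution. If $0$ were not an exponent, the same could be done with the numbers $1-a_i$. □

For the lower bound we use a known example [6, Example 3.3], of the type introduced in [20].

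**EXAMPLE 3.4.** Let $m=n\ge2$. In (1.2), maximize $-y_n$ subject to $S(y)\succeq0$, where

$$S_{11}=1,\qquad S_{1j}=S_{j1}=y_{j-1},\qquad S_{jj}=y_j\quad(2\le j\le n),$$

and all other entries vanish. The only optimal point is $y=0$.

Put $y'_j=\mu^{2^{j-n}}/n$ and $S'_\mu=S(y')$. Then $S'_\mu\succ0$, because $\sum_{j\ge2}(y'_{j-1})^2/y'_j=(n-1)/n<1$.

The primal equations are $X_{12}=0$, $X_{nn}=1$ and $X_{jj}+2X_{1,j+1}=0$ for $2\le j<n$. They have a positive definite solution whose trailing block is $I_{n-1}$ and whose entry $X_{11}$ is large.

In the feasible model,

$$X(\mu)\bullet S'_\mu=n\mu+y'_n-y_n(\mu)\le(n+1)\mu .$$

Thus $S'_\mu\preceq(n+1)S(\mu)$, and

$$S_{22}(\mu)\ge\frac{\mu^{1/2^{n-2}}}{n(n+1)},\qquad S^*_{22}=0.\tag{3.3}$$

**COROLLARY 3.5.** *Suppose that $n\ge2$ and that (1.1) and (1.2) are strictly feasible. Then the central path is analytic at $\mu=0$ in $\mu^{1/r}$, where*

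$$r\le2^{n-2}\qquad\text{and}\qquad r\le2^{\,n-\operatorname{rank}X^*-\operatorname{rank}S^*}.$$

*In particular $\|z(\mu)-z^*\|=O(\mu^{1/2^{n-2}})$. In Example 3.4, $r=2^{n-2}$ and this rate is exact.*

*Proof.* Here $c=0$. By Theorem 3.3(iii), $p\le n-2$. Also $p\le n-\operatorname{rank}X^*-\operatorname{rank}S^*$. Apply Theorem 3.3(i), (ii) and (3.3). □

## 4 THE SHORT-STEP ALGORITHM

In this section $\xi=1-0.3/\sqrt\nu$, so that $\xi>0.787$. At a positive definite pair $z=(X,S)$ we use the norm

$$\|(P,Q)\|_z^2=\|X^{-1/2}PX^{-1/2}\|^2+\mu(z)^{-2}\|X^{1/2}QX^{1/2}\|^2,$$

which is invariant under scalings. The first lemma is the usual short-step estimate [16], with the constants we need.

**LEMMA 4.1.** *Let $z\in\mathcal N(0.1)$, and let $(U,V)$ satisfy the equation in (2.3) and $U\bullet V=0$. Then $\|(U,V)\|_z\le0.352$. For $0\le\theta\le1$, the point $z+\theta(U,V)$ lies in $\mathcal N(0.1)$ and has parameter $(1-\theta+\theta\xi)\mu(z)$.*

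*Proof.* Scale so that $X=I$ and $\mu=1$. Then $S=I+W$ with $\operatorname{Tr}W=0$ and $\|W\|\le0.1$, and

$$U+V+\operatorname{sym}(UW)=-(1-\xi)I-W.$$

Put $\delta=\|(U,V)\|_z=\|U+V\|$. We obtain $0.9\,\delta\le\sqrt{0.09+0.01}$. Hence $\delta\le0.352$ and $\|UV\|\le\delta^2/2\le0.062$.

Let $\mu_\theta=1-\theta+\theta\xi$ and $H=(I+\theta U)(S+\theta V)-\mu_\theta I$. Then

$$\operatorname{sym}H=(1-\theta)W+\theta^2\operatorname{sym}(UV).$$

This matrix is traceless and has norm at most $0.1\mu_\theta$. Since $I+\theta U\succ0$, the eigenvalues of $H$ are real. The sum of their squares is $\operatorname{Tr}H^2\le\|\operatorname{sym}H\|^2$. This gives both the neighborhood inequality and $S+\theta V\succ0$. □

When $\mu(z)=1$, the equation for a full step from $z=(X,S)$ to $z'=(X',S')$ is

$$S'+\operatorname{sym}(X^{-1}X'S)-S=\xi X^{-1}.\tag{4.1}$$

The next lemma shows that this step contracts small perturbations.

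**LEMMA 4.2.** *Let $z,z'$ be differentiable curves in $\mathcal E\times\mathcal E$ that satisfy (4.1). Suppose that at some parameter value $z\in\mathcal N(0.1)$, $\mu(z)=1$ and $(X'-X)\bullet(S'-S)=0$. Suppose also that the derivative $\dot z'$ is within $\eta$, in the norm $\|\cdot\|_z$, of a pair $(P',Q')$ with $P'\bullet Q'=0$. Then, at that value,*

$$\|\dot z'\|_{z'}\le\tfrac34\|\dot z\|_z+5\eta.$$

*Proof.* Apply a fixed scaling with $\lambda=1$ so that $X=I$ at the given value. Write $z'-z=(U,V)$ and $S=I+W$, and let $\delta\le0.352$ be as above. Differentiating (4.1) gives

$$\dot S'+\operatorname{sym}(\dot X'S)=\operatorname{sym}\big(\dot X(X'S-\xi I)\big)-\operatorname{sym}(U\dot S).$$

By (4.1), $X'S-\xi I=-V+\frac12(UW-WU)$. The right-hand side above therefore has norm at most

$$\|\dot X\|\,(\|V\|+0.1\|U\|)+\|U\|\,\|\dot S\|\le1.1\,\delta\,\|\dot z\|_z .$$

Replacing $\dot z'$ by $(P',Q')$ changes the left-hand side by at most $1.5\eta$. Orthogonality gives $\|Q'+\operatorname{sym}(P'S)\|\ge0.9\|(P',Q')\|_z$. Hence

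$$\|\dot z'\|_z\le\frac{1.1\,\delta}{0.9}\|\dot z\|_z+2.7\eta .$$

Finally, $X'=I+U$ and $\mu(z')=\xi$, so

$$\|\cdot\|_{z'}\le\max\Big\{\frac1{1-\delta},\frac{1+\delta}\xi\Big\}\|\cdot\|_z\le1.72\,\|\cdot\|_z.$$

The result follows because $1.72\cdot1.1\cdot0.352/0.9<3/4$ and $1.72\cdot2.7<5$. □

**THEOREM 4.3.** *Let $z^k$ be the short-step iterates from any $z^0\in\mathcal M\cap\mathcal N(0.1)$, and let $\mu_k=\mu(z^k)=\xi^k\mu_0$. There are a positive definite pair $\hat z^\infty$ and a point $z^\infty\in\mathcal M$ such that*

$$T_{\mu_k}z^k=\hat z^\infty+O(\mu_k^{1/(2r)}),\qquad z^k=z^\infty+O(\mu_k^{1/(2r)}).$$

*Proof.* We join the iterates by a curve that the algorithm maps into itself. For $\mu_1\le\mu\le\mu_0$, let $u(\mu)$ be the point with parameter $\mu$ on the segment from $z^0$ to $z^1$. Extend $u$ to $(0,\mu_0]$ by letting $u(\xi\mu)$ be the result of one step from $u(\mu)$.

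By Lemma 4.1, $u(\mu)$ lies in $\mathcal M\cap\mathcal N(0.1)$ and has parameter $\mu$. The curve is continuous, it is smooth on each interval $[\mu_{k+1},\mu_k]$, and $u(\mu_k)=z^k$.

Put $\hat u(\mu)=T_\mu u(\mu)=(\hat X,\hat S)$. Lemmas 2.1(iii) and 3.1 show that $\hat X$ and $\hat S$ are bounded. Their inverses are also bounded, since the eigenvalues of $\hat X\hat S$ are at least $0.9$. Thus the norms $\|\cdot\|_{\hat u(\mu)}$ are uniformly equivalent to the Euclidean norm.

By Lemma 3.2(i), $\hat u(\mu)=z^*+G(t)\zeta(\mu)$ with $\zeta$ bounded. Let a dot denote differentiation with respect to $\ln\mu$. Then

$$\dot{\hat u}=G(t)\dot\zeta+\frac{t}{2r}\,\frac{dG}{dt}\,\zeta .\tag{4.2}$$

The first term has orthogonal components, and the second is $O(t)$.

Now consider the curves

$$z=\hat u(\mu),\qquad z'=T_\mu u(\xi\mu)=T_\xi^{-1}\hat u(\xi\mu).$$

They satisfy (4.1) by invariance under scaling. Since $T_\xi$ is a fixed scaling, (4.2) at $\xi\mu$ shows that Lemma 4.2 applies with $\eta=O(t)$. Moreover, $\|\dot z'\|_{z'}$ equals the value of $\|\dot{\hat u}\|_{\hat u}$ at $\xi\mu$.

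Let $\omega_k$ be the supremum of $\|\dot{\hat u}\|_{\hat u}$ over $(\mu_{k+1},\mu_k)$. We have shown that

$$\omega_{k+1}\le\tfrac34\,\omega_k+O(\xi^{k/(2r)}).$$

As $\frac34<\xi\le\xi^{1/(2r)}$, it follows that $\omega_k=O(\xi^{k/(2r)})$. Integration gives

$$\|\hat u(\mu_{k+1})-\hat u(\mu_k)\|=O(\xi^{k/(2r)}).$$

Summing this geometric bound proves the first assertion. The limit is positive definite because the inverses are bounded. The second assertion follows because $T_\mu^{-1}$ multiplies each coordinate by a nonnegative integer power of $t$. □

We return to the variables of (2.1). A solution is *maximally complementary* if its two matrices have the largest ranks among all solutions.

**THEOREM 4.4.** *For any problem (1.1)–(1.2), the iterates $(X^k,y^k,S^k,\tau_k,\kappa_k)$ of the homogeneous short-step algorithm have the following properties.*

*(i) They converge, and their distance to the limit is $O(\mu_k^{1/2^{n+5}})$.*

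*(ii) For some rational $a\in[0,1]$ with denominator at most $2^{n+4}$, both $\tau_k/\mu_k^a$ and $\kappa_k/\mu_k^{1-a}$ have finite positive limits.*

*(iii) A solution exists if and only if $a=0$. In that case $(X^k,y^k,S^k)/\tau_k$ converges, at the rate in (i), to a maximally complementary solution.*

*(iv) In Example 3.4, the distance to the limit is at least a positive multiple of $\mu_k^{1/2^{n-2}}$.*

*Proof.* On $\mathcal M$ the traces of the two components add up to $\nu(1+\mu)$. So $z^*\neq0$, some exponent is $0$ or $1$, and $p\le n$. By (2.2) and Theorem 3.3, $r\le2^{n+4}$. The vector $y^k$ is an affine function of $z^k$. Thus (i) and (ii) follow from Theorem 4.3, with $a=a_\nu$.

The limit lies in $\mathcal H$. If $a=0$, dividing it by $\lim\tau_k>0$ gives a solution.

Conversely, let $(\bar X,\bar y,\bar S)$ be any solution. With $\tau=1$ and $\kappa=0$ it defines an element of $\mathcal H$, and $z^k-\mu_k(I,I)$ is another. Skewness gives, as in [17, Theorem 4.4],

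$$X^k\bullet\bar S+\bar X\bullet S^k+\kappa_k=\mu_k\big(\operatorname{Tr}(\bar X+\bar S)+1\big).\tag{4.3}$$

Hence $\kappa_k=O(\mu_k)$, and $a=0$. We also have $S^k\succeq0.9\mu_k(X^k)^{-1}$ and $X^k\succeq0.9\mu_k(S^k)^{-1}$. So (4.3) yields $\bar X\preceq KX^k$ and $\bar S\preceq KS^k$, with $K$ independent of $k$. Passing to the limit proves (iii).

In Example 3.4 take $\bar S=S(0)$, and let $y'$ correspond to $\mu=\mu_k$. From $A_i\bullet(X^k-\mu_kI)=(\tau_k-\mu_k)b_i$ we get

$$X^k\bullet(S'_{\mu_k}-\bar S)=(\tau_k-\mu_k)y'_n+\mu_k\operatorname{Tr}(S'_{\mu_k}-\bar S)=O(\mu_k).$$

Together with (4.3), this gives $X^k\bullet S'_{\mu_k}=O(\mu_k)$. Thus $S'_{\mu_k}\preceq K'S^k$ for a constant $K'$. The $(2,2)$ entry proves (iv), since $S^k_{22}\to0$. □

## 5 THE PREDICTOR-CORRECTOR ALGORITHM

**THEOREM 5.1.** *For every admissible pair $\alpha,\beta$, there is a problem (1.1)–(1.2) with $m=3$ and a strictly complementary solution that has the following property. The homogeneous predictor-corrector algorithm, started at $(I,I)$, generates an infinite sequence with $\tau_k=1$ for all $k$, and $S^k$ does not converge.*

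The predictor enlarges a small off-diagonal block, relative to its natural scale $\sqrt\mu$, until the boundary of the neighborhood is reached. Blocks of this order are a known obstacle to fast local convergence [12]. In our example the corrector then applies a cubic map to the block. This map is a step of the higher-order power method, which is known not to converge in general [11]. We choose the data so that it has an attracting cycle.

Define the following matrices of order eight:

$$D_1=\operatorname{diag}(1,0,-4,5,-2,1,-1,0),\quad D_2=\operatorname{diag}(0,1,-1,0,0,0,0,0),\quad D_3=E=e_8e_8^T .$$

Let $\mathcal L$ be the orthogonal complement of their span in the symmetric matrices. A subscript $B$ denotes the leading block of order seven. For $x\in\mathbb R^7$ put

$$[x]=\begin{pmatrix}0&x\\x^T&0\end{pmatrix}\in\mathcal L.$$

Let $\Pi$ be the orthogonal projection onto the span of $(D_1)_B$ and $(D_2)_B$. These two matrices are traceless, with Gram matrix $\left(\begin{smallmatrix}48&4\\4&2\end{smallmatrix}\right)$. So for $x=(x_1,x_2,0,\dots,0)^T$, the matrix $\Pi(xx^T)$ is diagonal, and its first two entries are

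$$\tfrac1{40}(x_1^2-2x_2^2),\qquad\tfrac1{40}(24x_2^2-2x_1^2).\tag{5.1}$$

Define

$$\psi(q)=\frac{24q-2}{1-2q},\qquad g(q)=q\,\psi(q)^2,\qquad f(q)=\frac{1-4q+24q^2}{(1+q)^2}.$$

Direct calculation gives the following values.

| $q$ | $\psi(q)$ | $g(q)$ | $g'(q)$ | $f(q)$ |
|---|---|---|---|---|
| $1/32$ | $-4/3$ | $1/18$ | $-16/135$ | $920/1089$ |
| $1/18$ | $-3/4$ | $1/32$ | $-99/64$ | $276/361$ |

Take closed intervals $J_1,J_2\subset(0,1/4)$ centered at $1/32$ and $1/18$, the first twice as long as the second. If they are short enough, then

$$g(J_1)\subset\operatorname{int}J_2,\qquad g(J_2)\subset\operatorname{int}J_1,\qquad f(J_1)\cap f(J_2)=\emptyset.\tag{5.2}$$

By the intermediate value theorem, there is $q_0\in(0,1/32)$ with $q_0\psi(q_0)^6=1/32$. Fix a unit vector $u=(u_1,u_2,0,\dots,0)^T\in\mathbb R^7$ with $u_2^2/u_1^2=q_0$.

For small $\eta>0$, the implicit function theorem gives a pair near $(I,I)$ such that

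$$X_0\in I+\mathcal L,\qquad S_0\in I+[\eta u]+\mathcal L^\perp,\qquad X_0S_0=I.$$

Our problem has order $n=8\ell$ and data

$$A_i=I_\ell\otimes\big(X_0^{1/2}D_iX_0^{1/2}\big)\quad(i=1,2,3),\qquad b=0,\qquad C=0.\tag{5.3}$$

Put $\varepsilon=\beta/\sqrt\ell$. We first choose $\ell$ large, so that $\varepsilon$ is small, and then choose $\eta$ small in terms of $\varepsilon$.

Scaling by $I_\ell\otimes X_0^{1/2}$ turns the constraint matrices into $I_\ell\otimes D_i$. It turns the starting matrices into $\ell$ copies of $(X_0,S_0)$. In these coordinates, $\ell$ copies of $(I-E,E)$ form a strictly complementary solution.

Since $b=0$ and $C=0$, we have $\kappa=\mu$ on $\mathcal M$, and (2.3) keeps $\tau=1$. By uniqueness of the search direction, every iterate consists of $\ell$ copies of one pair $(X,S)$ of order eight, with

$$X\in\mu X_0+\mathcal L,\qquad S\in\mu S_0+\mathcal L^\perp.$$

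Scale this pair by $R=\operatorname{diag}(I_7,\mu^{-1/2})$ and $\lambda=1/\mu$. This scaling preserves $\mathcal L\times\mathcal L^\perp$. We call the result a *state*. It has the form

$$X=\begin{pmatrix}I+U_B&x\\x^T&1\end{pmatrix},\qquad S=\begin{pmatrix}I+V_B&s\\s^T&1+v\end{pmatrix},\qquad \Pi U_B=0,\quad\Pi V_B=V_B.$$

The entry $S_{88}=1+v$ is unchanged by this scaling. The whole process is symmetric under sign changes of coordinates $3,\dots,7$, so only the first two entries of $x$ and $s$ can be nonzero. Write

$$U=X-I,\quad V=S-I,\quad h=\|x\|+\|s\|,\quad e'=\|U_B\|+|v|,\quad e=e'+\|V_B\|.$$

The neighborhood condition in the predictor is $\pi\le\varepsilon$, where

$$\pi=\|X^{1/2}SX^{1/2}-I\|=\|U+V\|+O(\|U\|^2+\|V\|^2).\tag{5.4}$$

The predictor direction $(\Delta X,\Delta S)$ is determined by

$$S+\Delta S+\operatorname{sym}(X^{-1}\Delta X\,S)=0,\qquad X+\Delta X\in\mathcal L,\quad S+\Delta S\in\mathcal L^\perp.\tag{5.5}$$

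Put $x^\circ=x+\Delta x$ and $Q=(S+\Delta S)_B$. A step of length $\theta=1-\lambda<1$ multiplies $\mu$ by $\lambda$. After rescaling, it gives the state

$$\begin{gathered}\bar x=\sqrt\lambda\,x+\frac\theta{\sqrt\lambda}\,x^\circ,\qquad\bar s=\sqrt\lambda\,s,\qquad\bar V_B=V_B+\frac\theta\lambda\,Q,\\ \bar U_B=U_B+\theta\,\Delta X_B,\qquad\bar v=v+\theta\,\Delta S_{88}.\end{gathered}\tag{5.6}$$

Rearranging (2.3) with $\xi=1$ shows that the corrector takes a state $(I+U,I+V)$ to $(I+U^+,I+V^+)$, where

$$V^++\operatorname{sym}(X^{-1}U^+S)=\operatorname{sym}(X^{-1}UV),\qquad U^+\in\mathcal L,\quad V^+\in[s]+\mathcal L^\perp.\tag{5.7}$$

**LEMMA 5.2.** *For states near $(I,I)$, the predictor satisfies $\Delta X_B=O(h^2)$, $\Delta S_{88}=O(h^2)$ and*

$$x^\circ=\tfrac12(x+s)+O\big(h(e+h^2)\big),\qquad Q=-\tfrac12\Pi(xx^T+ss^T)+O\big(h^2(e+h^2)\big).\tag{5.8}$$

*The corrector satisfies $s^+=s$, $e^+=O(e'+h^2)$ and*

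$$x^++s=(2I+V_B)^{-1}V_B(x+s)+O\big(h(e'+h^2)\big).\tag{5.9}$$

*Proof.* The solutions of (5.5) and (5.7) are analytic functions of the state. Conjugation by $\operatorname{diag}(I_7,-1)$ shows that their diagonal blocks are even in $(x,s)$ and their off-diagonal blocks are odd.

When $h=0$, (5.5) is solved exactly by $\Delta X=-E$ and $S+\Delta S=(1+v)E$. It remains to compute the leading terms when $e=0$. Expand by degree in $(x,s)$:

$$\Delta X=-E+\Delta_1+\Delta_2+\cdots,\qquad S+\Delta S=E+\Sigma_1+\Sigma_2+\cdots,$$

where $\Delta_j\in\mathcal L$ and $\Sigma_j\in\mathcal L^\perp$. Degree one gives $\Sigma_1=0$ and $\Delta_1=\frac12[s-x]$. Degree two gives

$$\Sigma_2+\Delta_2=\operatorname{sym}\big([x]^2E-[x]E[s]+[x]\Delta_1-\Delta_1[s]\big).$$

The leading block of the right-hand side is $-\frac12(xx^T+ss^T)$. This proves (5.8).

When $h=e'=0$, we have $U=0$, so (5.7) has the solution zero for every small $V_B$. When $e'=0$, its terms of degree one in $(x,s)$ are

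$$s+\tfrac12(2I+V_B)x^+=\tfrac12V_Bx.$$

This proves the assertions about the corrector. □

Call a state *regular* if

$$e\le\varepsilon^3,\qquad0<\|x\|\le\varepsilon^{5/2},\qquad\|s\|\le\varepsilon^2\|x\|,\qquad q:=x_2^2/x_1^2\in J_1\cup J_2 .$$

**LEMMA 5.3.** *For sufficiently small $\varepsilon$, one iteration from a regular state has $\theta<1$ and produces a regular state. Moreover,*

$$q^+=g(q)+O(\varepsilon),\qquad v^+=-\frac{\varepsilon^4}{160}f(q)+O(\varepsilon^5),$$

*with absolute constants.*

*Proof.* As long as $\|x\|/\sqrt\lambda\le4\varepsilon$, equations (5.6) and (5.8) give

$$\bar x=\frac{1+\lambda}{2\sqrt\lambda}\,x+O(\varepsilon^3),\qquad\bar V_B=-\frac\theta{2\lambda}\Pi(xx^T)+O(\varepsilon^3),\qquad\bar U_B,\ \bar v=O(\varepsilon^3).$$

By (5.4), $\pi=\sqrt2\,\|\bar x\|+O(\varepsilon^2)$ in this range. This is less than $\varepsilon$ when $\theta=0$, and greater than $\varepsilon$ when $\|x\|/\sqrt\lambda=4\varepsilon$. The predictor therefore stops inside the range, with $\pi=\varepsilon$.

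At that point $\|\bar x\|=\varepsilon/\sqrt2+O(\varepsilon^2)$. Hence $\|x\|/\sqrt\lambda\ge\varepsilon/2$, and $\lambda\le4\varepsilon^3$. It follows that

$$\bar x=\frac{x}{2\sqrt\lambda}+O(\varepsilon^3),\qquad\bar V_B=-2\Pi(\bar x\bar x^T)+O(\varepsilon^3),\qquad\bar s=O(\varepsilon^6).$$

Now apply (5.7) to this state. In the estimates we may replace $\bar s$ by zero, since this changes the solution by $O(\varepsilon^6)$. The right-hand side is then $\frac12[\bar V_B\bar x]+O(\varepsilon^4)$, which is $O(\varepsilon^3)$. The operator on the left differs by $O(\varepsilon)$ from the isometry $(U^+,V^+)\mapsto U^++V^+$ on $\mathcal L\times\mathcal L^\perp$. Therefore

$$x^+=-\Pi(\bar x\bar x^T)\,\bar x+O(\varepsilon^4),\qquad e^+=O(\varepsilon^4).$$

By (5.1), $x_1^+$ and $\|x^+\|$ have exact order $\varepsilon^3$, and $q^+=g(q)+O(\varepsilon)$. Together with (5.2) and $s^+=O(\varepsilon^6)$, this shows that the new state is regular.

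With $\bar s=0$, the $(8,8)$ entry of (5.7) reads

$$v^++(1+\bar v)(\bar X^{-1}U^+)_{88}=\bar v\,(\bar X^{-1}\bar U)_{88}.$$

The last row of $\bar X^{-1}$ is $(-\bar x^T,1)+O(\varepsilon^2)$, and $U^+_{88}=\bar U_{88}=0$. So $v^+=\bar x^Tx^++O(\varepsilon^5)$. Finally, (5.1) and $\|\bar x\|^4=\varepsilon^4/4+O(\varepsilon^5)$ give the stated value of $v^+$. □

**LEMMA 5.4.** *If $\varepsilon$ is sufficiently small, and $\eta$ is sufficiently small in terms of $\varepsilon$, then the first two iterations have $\theta<1$ and lead to a regular state.*

*Proof.* Put $W=\Pi(uu^T)$ and $\hat W=W/\|W\|$. By (5.1), $W_{11}>0$ and $W_{22}/W_{11}=\psi(q_0)$. The symbol $o(1)$ refers to $\eta\to0$ with $\varepsilon$ fixed.

*First iteration.* The initial state has $s=\eta u$, and $e=O(\eta^2)$ by parity. Since $XS=I$, we have $s=-S_Bx$. Thus $x=-s+O(\eta^3)$, and (5.8) gives $Q=-\eta^2W+O(\eta^4)$.

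At this central point, (5.5) is equivalent to $X\Delta S+\Delta X\,S=-I$. Using $\Delta s=-s$ and $\Delta X_{88}=-1$, its last row gives

$$\Delta S_B\,x+S_B\,\Delta x-2s=0.$$

This says that $S_Bx^\circ=-Qx$. Hence $x^\circ=-\eta^2Ws+O(\eta^5)$.

For $\eta^2/\lambda\le2\varepsilon/\|W\|$, (5.6) gives $\bar V_B=-(\eta^2/\lambda)W+o(1)$, while $\bar x,\bar s,\bar U_B,\bar v$ are $o(1)$. Thus $\pi=\|\bar V_B\|+o(1)$. The predictor stops in this range, with

$$\bar V_B=-\varepsilon\hat W+o(1),\qquad\bar s=\eta_1u,\qquad\bar x+\bar s=\eta_1\big(-\varepsilon\hat Wu+o(1)\big),$$

where $\eta_1=\sqrt\lambda\,\eta$. By Lemma 5.2, the corrected state has $e=o(1)$, $s=\eta_1u$ and

$$x+s=\eta_1\big(\varepsilon^2(2I-\varepsilon\hat W)^{-1}\hat W^2u+o(1)\big).$$

*Second iteration.* Take $\eta$ so small that all terms $o(1)$ are at most $\varepsilon^{10}$. By (5.8),

$$x^\circ=\tfrac14\eta_1\varepsilon^2\big(\hat W^2u+O(\varepsilon)\big),\qquad Q=-\eta_1^2\big(W+O(\varepsilon^2)\big).$$

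For $\eta_1^2/\lambda\le2\varepsilon/\|W\|$ we now have $\bar x=O(\varepsilon^{5/2})$ and $\pi=(\eta_1^2/\lambda)\|W\|+O(\varepsilon^2)$. The predictor again stops in this range, with $\eta_1^2/\lambda=\varepsilon/\|W\|+O(\varepsilon^2)$. At that point $\bar s,\bar U_B,\bar v$ are $o(1)$, and

$$\bar V_B=-\varepsilon\hat W+O(\varepsilon^2),\qquad\bar x=\frac{\varepsilon^{5/2}}{4\|W\|^{1/2}}\big(\hat W^2u+O(\varepsilon)\big).$$

Lemma 5.2 gives

$$x^+=-\frac{\varepsilon^{7/2}}{8\|W\|^{1/2}}\big(\hat W^3u+O(\varepsilon)\big),\qquad e^+=O(\varepsilon^5),\qquad\|s^+\|\le\varepsilon^{10}.$$

The new ratio is $q=q_0\psi(q_0)^6+O(\varepsilon)=1/32+O(\varepsilon)$. So the state is regular. □

*Proof of Theorem 5.1.* Consider problem (5.3). By Lemmas 5.3 and 5.4, the algorithm never takes a full predictor step, and the state after iteration $k$ is regular for every $k\ge2$. By (5.2), the ratio $q$ alternates between $J_1$ and $J_2$.

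The compact sets $f(J_1)$ and $f(J_2)$ are disjoint. For small $\varepsilon$, Lemma 5.3 therefore shows that from the third iterate on, consecutive values of $v$ differ by at least a fixed positive multiple of $\varepsilon^4$. Since $1+v$ is a fixed linear function of $S^k$, the sequence $S^k$ does not converge. □

## 6 FURTHER REMARKS

Theorem 4.3 also applies to the feasible model. There the algorithm is the short-step method of [13, 16], with the direction (2.3) and the value of $\xi$ used above. For $n\ge2$ and a feasible start in $\mathcal N(0.1)$, its iterates converge at the rate $O(\mu_k^{1/2^{n-1}})$ without strict complementarity.

In both models, the limit of the short-step iterates has the same ranges as the limit of the central path. We do not assert that the two limits coincide.

The problem in Section 5 has no strictly feasible points, and the proof uses both the direction (2.3) and the longest admissible predictor step, as prescribed in [17]. We have not determined what happens for other search directions or for shorter predictor steps.
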